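# Uncertain Linear Programs: Sharp Size–Accuracy Bounds for Conic Quadratic Extended Affinely Adjustable Robust Counterparts over $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how the accuracy of the extended affinely adjustable robust counterpart of Chen and Zhang depends on its size. We consider two-stage linear programs with fixed recourse whose $N$ primitive uncertainties lie in an $\ell_p$ ball, and we measure accuracy by a dilation of this ball. Let $\alpha=\min\{1/2,\,1-1/p\}$ and $N^6\le m\le 2^N$. Among extended uncertainty sets with a linear or conic quadratic description of size $m$, the best worst-case factor is $\Theta((N/\ln m)^\alpha)$. The lower bound needs no complexity assumption, allows the extended set to depend on the instance, and holds on an instance with $O(N)$ variables and constraints. For fixed $p>1$, a constant factor therefore requires size $2^{\Omega(N)}$. For arbitrary convex extended sets with $m$ auxiliary variables, we prove the same lower bound on instances of unrestricted size, and the bound $\Omega((N/\ln^2m)^\alpha)$ on instances of linear size. With $\alpha=1/2$, these results hold for every 2-convex absolute norm.

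*Subject classifications:* programming: robust; decision rules.

*Area of review:* Optimization.

## 1. Introduction

Many planning problems allow some decisions to be postponed until uncertain data have been observed. The *adjustable robust counterpart* (ARC) of Ben-Tal et al. (2004) models this without distributional assumptions. It is hard to solve, and its usual substitute is the *affinely adjustable robust counterpart* (AARC), which admits only recourse that is affine in the primitive uncertainties.

Chen and Zhang (2009) showed that affine rules become stronger when the uncertainty set is first lifted by auxiliary variables. Their *extended affinely adjustable robust counterpart* (EAARC) is exact if one variable is spent on each vertex of a polyhedral uncertainty set. Their main results concern a much smaller lifting, which splits each uncertainty into a positive and a negative part. It has a compact conic reformulation, gains nothing for the infinity norm, and may gain for other norms (their Theorems 4, 5, and 8). These results do not bound the remaining distance to the ARC, and their paper ends by asking whether a tractable EAARC can come within a prescribed constant factor.

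Richer liftings have since been developed (Georghiou et al. 2015, Ben-Ameur et al. 2016, Thomä et al. 2024). Approximation ratios are known for affine and piecewise affine rules under nonnegative right-hand-side uncertainty (Bertsimas and Goyal 2012, Ben-Tal et al. 2020). On the negative side, Feige et al. (2007) proved a nearly logarithmic hardness bound for robust covering under a complexity assumption. Thomä et al. (2024) showed that one standard lifting never improves on affine rules in robust problems, and Leclère (2026) characterized when affine rules are exact for all right-hand sides.

The closest quantitative results come from convex geometry. Any polytope that approximates the uncertainty set yields an EAARC, and the number of vertices needed has been studied for $\ell_p$ balls (Bárány and Füredi 1988, Brieden et al. 2001, Khot and Naor 2008), symmetric bodies (Barvinok 2014), and zonotopes (Eisenbrand et al. 2026). Lower bounds on vertices or oracle queries do not, however, limit a general EAARC. A small extended set may have exponentially many vertices, and it may be designed with full knowledge of the linear program.

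Our goal is to find the best accuracy over all extended sets of a given size. For $\ell_p$ balls and 2-convex norms, we do so up to absolute constants, from polynomial to exponential size, within a class that contains all linear and conic quadratic descriptions. We also compute the exact factor of splitting. For the cube, splitting has factor $N$, the best conic quadratic EAARC of polynomial size has factor $\Theta(\sqrt{N/\ln N})$, and a constant factor costs $2^{\Omega(N)}$. The upper bounds adapt geometric constructions, whose rates are familiar for $\ell_p$ balls. The main contribution is the matching lower bound. It concerns the EAARC and makes no claim about other solution methods.

The paper proceeds as follows. In §2, we define the approximation factor and state the main theorem. We evaluate splitting in §3 and construct a better lifting in §4. In §5, we prove the correlation inequalities from which the lower bounds of §6 follow. We conclude in §7.

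## 2. Approximation Factor of an Extended Counterpart

Let $\Gamma\subset\mathbb R^N$ be a compact convex uncertainty set. An *instance* consists of a fixed recourse matrix $B$ and affine maps $\mathbf m^0(x)$ and $M(x)$. The feasible set of its ARC is
$$X_0(\Gamma)=\{x:\ \forall z\in\Gamma\ \exists y,\ \ \mathbf m^0(x)+M(x)z+By\le0\}.$$
An *extended uncertainty set* is a convex set $\Lambda$ of points $\lambda=(z,u)\in\mathbb R^{N+K}$ whose projection on $z$ contains $\Gamma$. It defines
$$X_{\rm EAARC}(\Lambda)=\{x:\ \exists\text{ affine }y(\cdot),\ \ \mathbf m^0(x)+M(x)z+By(z,u)\le0\ \ \forall(z,u)\in\Lambda\},$$
which is a subset of $X_0(\Gamma)$. We say that $\Lambda$ *attains the factor* $\rho\ge1$ on an instance if
$$X_0(\rho\Gamma)\subseteq X_{\rm EAARC}(\Lambda).\tag{1}$$
An instance is *homogeneous* if $\mathbf m^0$ is constant and $M$ is linear. Then $X_0(\rho\Gamma)=X_0(\Gamma)/\rho$, and (1) is exactly the inclusion $X_0\subseteq\rho X_{\rm EAARC}$ in the question of Chen and Zhang. All our lower bounds use homogeneous instances.

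**EXAMPLE 1.** Let $V$ be a finite set with $\Gamma\subseteq\operatorname{conv}V$. For a scalar $x$, consider
$$y_v\ge0\quad(v\in V),\qquad\sum_{v\in V}y_v=1,\qquad\sum_{v\in V}y_vv=xz.$$
This instance is homogeneous and $1\in X_0(\Gamma)$. Thus, if $\Lambda$ attains $\rho$, then $1/\rho\in X_{\rm EAARC}(\Lambda)$.

We say that $\Lambda$ has *size* at most $m$ if it is defined by any number of linear equations together with constraints
$$A_l\lambda\in C_l,\qquad l=1,\dots,m,\tag{2}$$
where each $A_l$ has three rows and each $C_l\subseteq\mathbb R^3$ is convex. Linear inequalities have this form. A $p$-norm constraint on $n$ entries breaks into at most $n$ constraints $\|(t_1,t_2)\|_p\le t_3$ in additional variables, and appending these variables to $u$ can only enlarge $X_{\rm EAARC}$. Lower bounds for size $m$ therefore cover every linear or conic quadratic description with $m$ inequalities and cone coordinates in total.

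We write $B_p$ for the unit $\ell_p$ ball, $e$ for the all-ones vector, $e^i$ for the unit vectors, and $\circ$ for the entrywise product. A prime denotes transposition, and $\psi_C(w)=\max_{c\in C}c'w$. A norm is *absolute* if it depends only on the absolute values of the entries. Such a norm and its dual $\|\cdot\|_*$ are monotone in these values. An absolute norm is *2-convex* if $\{z\circ z:\|z\|\le1\}$ is convex. Examples are weighted $\ell_p$ norms with $2\le p\le\infty$ and their finite maxima. In particular, the intersection of a centered box and a centered Euclidean ball is covered.

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge30$ and $N^6\le m\le2^N$, and suppose that either*

*(i) $\Gamma=B_p$ with $1\le p\le2$, and $\alpha=1-1/p$; or*

*(ii) $\Gamma$ is the unit ball of a 2-convex absolute norm, and $\alpha=1/2$.*

*Then the following statements hold.*

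*(a) Some polyhedral $\Lambda$, of size at most $m$ and with $K\le m$, attains the factor $C(N/\ln m)^\alpha$ on every instance.*

*(b) On some homogeneous instance with $O(N)$ variables and constraints, no $\Lambda$ of size at most $m$ attains a factor below $c(N/\ln m)^\alpha$.*

*(c) On some homogeneous instance with $O(N)$ variables and constraints, no $\Lambda$ with $K\le m$ attains a factor below $c(N/\ln^2m)^\alpha$.*

*(d) On some homogeneous instance, of unrestricted size, no $\Lambda$ with $K\le m$ attains a factor below $c(N/\ln m)^\alpha$.*

*In case (ii), a single instance serves in (b) and (c) for all $m$.*

Part (a) is proved in §4 and the other parts in §6. An invertible linear change of $z$ can be absorbed in $M(x)$ and affects neither sizes nor factors. We may therefore assume, with $p=2$ in case (ii), that
$$B_\infty\subseteq\Gamma\subseteq N^{1/p}B_p.\tag{3}$$
In case (i), this is a dilation. In case (ii), we use the scaling of Lozanovskii (1969). Let $d$ maximize $\sum_i\ln d_i$ over the convex set $\{z\circ z:z\in\Gamma\}$. First-order optimality gives $\sum_iz_i^2/d_i\le N$ on $\Gamma$. After dividing coordinate $i$ by $\sqrt{d_i}$, we have $e\in\Gamma$, and (3) follows.

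## 3. The Splitting-Based EAARC

In this section, we compute the benchmark that our construction must improve. For the unit ball $\Gamma$ of an absolute norm, Chen and Zhang use
$$\Lambda^{\rm split}=\{(z,v,w):\ z=v-w,\ v\ge0,\ w\ge0,\ \|v+w\|\le1\}.$$

**THEOREM 2.** *Let the norm be absolute, with $\|e^i\|=1$ for all $i$. The smallest factor that $\Lambda^{\rm split}$ attains on all instances is $\|e\|_*$.*

PROOF. Let $\rho=\|e\|_*$ and $x\in X_0(\rho\Gamma)$. Choose feasible recourse vectors at $\rho e^i$, $-\rho e^i$, and $0$. Combine them with weights $v_i/\rho$, $w_i/\rho$, and $1-e'(v+w)/\rho$. On $\Lambda^{\rm split}$, these weights are nonnegative, sum to one, and average the scenarios to $z$. Hence $x\in X_{\rm EAARC}(\Lambda^{\rm split})$.

Conversely, take Example 1 with $V=\{-1,1\}^N$, and let $x\in X_{\rm EAARC}(\Lambda^{\rm split})$. Choose $t\in\Gamma$ with $t\ge0$ and $e't=\|e\|_*$. For $\xi\in B_\infty$, the point
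$$z=t\circ\xi,\qquad v=t\circ(e+\xi)/2,\qquad w=t\circ(e-\xi)/2$$
lies in $\Lambda^{\rm split}$. On these points, the rule has the form $y_s=a_s+b_s'\xi$ for $s\in V$. Nonnegativity gives $a_s\ge\|b_s\|_1$. The equations give $\sum_sa_s=1$ and $\sum_ssb_s'=x\operatorname{diag}(t)$. Taking traces, we get $x\|e\|_*=\sum_ss'b_s\le1$. $\square$

For $B_p$, the factor is $N^{1-1/p}$. By Theorem 1, a lifting of polynomial size gains a power of $N$ over splitting for each fixed $p>2$, and a factor of order $(\ln N)^{1-1/p}$ for $p\le2$.

## 4. The Block-Based EAARC

We now construct the sets in Theorem 1(a). The first step is the vertex argument of Chen and Zhang (2009, Theorem 1), applied to an enclosing polytope as in Ben-Ameur et al. (2016).

**LEMMA 3.** *Let $S$ be finite and $\Gamma\subseteq\operatorname{conv}S\subseteq\rho\Gamma$. Then*
$$\Lambda(S)=\Big\{(z,u):\ z=\sum_{s\in S}u_ss,\ \ \sum_{s\in S}u_s=1,\ \ u\ge0\Big\}$$
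*has size at most $|S|$ and attains $\rho$ on every instance.*

PROOF. For $x\in X_0(\rho\Gamma)$, choose a feasible recourse $y^s$ at each $s\in S$, and use the rule $y=\sum_su_sy^s$. $\square$

We will twice use the following consequence of Hölder's inequality. For a random variable $Y\ge0$ with $0<\mathbb EY^2<\infty$,
$$\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}/(\mathbb EY^2)^{1/2}.\tag{4}$$
The next lemma is standard. Its second part is a form of the theorem of Kashin (1977).

**LEMMA 4.** *There is a list $h^1,\dots,h^J\in\{-1,1\}^N$ such that*
$$\frac1J\sum_j|w'h^j|\ge\kappa\|w\|_2\qquad\forall w\in\mathbb R^N.\tag{5}$$
*One may take $J\le4N^2$ and $\kappa=1/\sqrt3$, with the entries of a uniformly chosen member unbiased and four-wise independent. Alternatively, one may take $J=O(N)$ and $\kappa=1/16$.*

PROOF. Choose distinct nonzero $\xi_1,\dots,\xi_N$ in a field of order $2^r\le2N$. For uniform field elements $a$ and $b$, the signs $h_i=(-1)^{\operatorname{Tr}(a\xi_i+b\xi_i^3)}$ are unbiased and four-wise independent (Alon et al. 1986). For $\|w\|_2=1$, the variable $Y=(w'h)^2$ has $\mathbb EY=1$ and $\mathbb EY^2\le3$. Now (4) gives the first list.

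The Paley–Zygmund inequality also gives $\Pr(|w'h|\ge1/2)\ge3/16$. These events are unions of two halfspaces, so their class has VC dimension $O(N)$. By uniform convergence (Vapnik and Chervonenkis 1971), some sample of $O(N)$ vectors estimates all their probabilities within $1/16$. That sample satisfies (5) with $\kappa=\frac18\cdot\frac12$. $\square$

**THEOREM 5.** *Let $\Gamma$ and $\alpha$ be as in Theorem 1, and let $k\le N$ be a power of two. There is a set $S\subseteq\Gamma$ with $|S|\le17N^437^k$ and*
$$\Gamma\subseteq7(N/k)^\alpha\operatorname{conv}S.$$

PROOF. It suffices to show that $\|w\|_*\le7(N/k)^\alpha\psi_S(w)$ for all $w$. Let $w_T$ denote $w$ with its entries outside $T$ set to zero.

In case (i), take $\Gamma=B_p$ and partition the coordinates into $n\le2N/k$ blocks of at most $k$ elements. Let $S$ consist of the points of $B_p$ that are supported in one block and have entries in $\frac12k^{-1/p}\mathbb Z$. The corresponding integer vectors have $\ell_1$ norm at most $2k$, so $|S|\le n2^k\binom{3k}{k}\le N16^k$. Rounding a point of $B_p$ supported in a block $T$ toward zero moves it by at most $1/2$ in norm. Thus $\psi_S(w)\ge\|w_T\|_*/2$, and
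$$\|w\|_*\le n^\alpha\max_T\|w_T\|_*\le4(N/k)^\alpha\psi_S(w).$$

In case (ii), assume (3), and put $L=\sqrt{N/k}$ and $\ell=\lceil k/L\rceil$. We take $S=S_1\cup S_2$, with the two parts defined as follows.

In the field of Lemma 4, let $g(i)$ be the first $\log_2k$ bits of $a\xi_i+b$. This gives at most $4N^2$ maps $g$ from coordinates to $k$ blocks. For uniform $a,b$, the values $g(i)$ are uniform and pairwise independent. Let $S_1\subseteq B_\infty$ contain the vectors $(\varepsilon_{g(i)}h_i)_{i\le N}$ for all such $g$, all $h$ in the first list of Lemma 4, and all $\varepsilon\in\{-1,1\}^k$. Then $|S_1|\le16N^42^k$.

For each set $T$ of $\ell$ coordinates, let $S_2$ contain a $1/2$-net of $\Gamma\cap\mathbb R^T$ in the given norm. By volume comparison, the net needs at most $5^\ell$ points. Since $\ell\le k$, $\ell-1\le k/L$, and $1+3\ln L\le2L$,
$$|S_2|\le5^kN\binom{N}{\ell-1}\le5^kN\exp\big((1+3\ln L)k/L\big)\le N37^k.$$

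Fix $w$, and let $\theta$ be its $k$th largest absolute entry. Obtain $v$ by truncating the entries of $w$ to $[-\theta,\theta]$, so that $k\theta^2\le\|v\|_2^2$. For each block $q$, put $Y_q=\sum_{i:g(i)=q}v_i^2$. Pairwise independence gives
$$\mathbb E_gY_q=\|v\|_2^2/k,\qquad\mathbb E_gY_q^2\le2\|v\|_2^4/k^2.$$
Optimizing $\varepsilon$, averaging over $h$ and $g$, and using (5) and (4), we obtain
$$\psi_{S_1}(w)\ge\frac1{\sqrt3}\sum_q\mathbb E_g\sqrt{Y_q}\ge\sqrt{k/6}\,\|v\|_2.$$
Hence $\|v\|_*\le\sqrt N\|v\|_2\le\sqrt6L\,\psi_S(w)$.

The vector $w-v$ has fewer than $k$ nonzero entries, each no larger in magnitude than the corresponding entry of $w$. Its support splits into at most $2L$ sets of at most $\ell$ coordinates. By monotonicity and the net property,
$$\|w-v\|_*\le2L\max_{|T|=\ell}\|w_T\|_*\le4L\,\psi_S(w).$$
The claim follows from $4+\sqrt6<7$. $\square$

PROOF OF THEOREM 1(a). Let $k$ be the largest power of two with $17N^437^k\le m$. It exists because $m\ge N^6$, and $k\le N$ because $m\le2^N$. Maximality and $17N^4\le m^{5/6}$ give $37^{2k}>m^{1/6}$, so $k>(\ln m)/44$. Apply Lemma 3 to $7(N/k)^\alpha S$. $\square$

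The resulting EAARC is a linear program of size polynomial in $m$ and the instance (Chen and Zhang 2009, §3). Adding the splitting variables and constraints to $\Lambda$ preserves the guarantee and makes the model at least as good as splitting on every instance.

## 5. Correlation Inequalities

In this section, we show that bounded affine functions on a small extended set cannot correlate strongly with the inner product of two sign vectors.

Let $\sigma,s\in\{-1,1\}^N$. The symbol $\mathbb E$ refers to independent uniform $\sigma$ and $s$. For $|t|\le1$, the symbol $\mathbb E_t$ refers to the law with density $\prod_i(1+t\sigma_is_i)$ relative to the uniform law. For a function $a\ge0$ with $\mathbb Ea=1$, put $\bar a=\mathbb E[a(\sigma)\sigma]$ and $\operatorname{Ent}a=\mathbb E[a\ln a]$.

The first inequality is of reverse hypercontractive type (see Mossel et al. 2006), with the first-order term made explicit. It is close in spirit to the Gaussian inequality that Chakrabarti and Regev (2012) used for the gap Hamming problem, and to the improvement for even functions of Nakamura and Tsuji (2024). The covariance step in its proof is a martingale form of the tensorization argument of Witsenhausen (1975).

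**LEMMA 6.** *Let $a,b\ge0$ with $\mathbb Ea=\mathbb Eb=1$. For $0<t\le1/4$ and $\tau=t/(1-t^2)$,*
$$\ln\mathbb E_t[a(\sigma)b(s)]\ge\tau\big(\bar a'\bar b-4t(\operatorname{Ent}a+\operatorname{Ent}b)\big).$$

PROOF. Let $u_i$ be the conditional mean of $\sigma_i$ given $\sigma_1,\dots,\sigma_{i-1}$ under the density $a$. Define $v_i$ from $b$ and $s$ in the same way. On their supports, $a=\prod_i(1+u_i\sigma_i)$ and $b=\prod_i(1+v_is_i)$.

Define a joint law $\pi$ by drawing the pairs $(\sigma_i,s_i)$ in order, with conditional probabilities
$$\tfrac14(1+u_i\sigma_i)(1+v_is_i)\big[1+t(\sigma_i-u_i)(s_i-v_i)\big].$$
These sum to one, and they are nonnegative because $t\le1/4$. The conditional means are $u_i$ and $v_i$, and the conditional covariance is $c_i=t(1-u_i^2)(1-v_i^2)$. In particular, the marginals of $\pi$ have densities $a$ and $b$. The chain rule for entropy and Pinsker's inequality give
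$$Q:=\sum_i\mathbb E_\pi(u_i^2+v_i^2)\le2(\operatorname{Ent}a+\operatorname{Ent}b).\tag{6}$$

Restricting the sum that defines $\mathbb E_t[ab]$ to the support of $\pi$ yields
$$\mathbb E_t[ab]\ge\mathbb E_\pi\prod_i\frac{1+t\sigma_is_i}{1+t(\sigma_i-u_i)(s_i-v_i)}.$$
Put $W_i=u_iv_i-u_is_i-v_i\sigma_i$. The reciprocal of the $i$th factor equals $1+\tau W_i(1-t\sigma_is_i)$. Jensen's inequality and $\ln(1+\xi)\le\xi$ therefore give
$$\ln\mathbb E_t[ab]\ge-\tau\sum_i\mathbb E_\pi[W_i(1-t\sigma_is_i)].$$
Given the past, the mean of $W_i(1-t\sigma_is_i)$ is
$$-u_iv_i+t(u_i^2+v_i^2)-tu_iv_i(u_iv_i+c_i)\le-u_iv_i+\tfrac98t(u_i^2+v_i^2).$$
Consequently,
$$\ln\mathbb E_t[ab]\ge\tau\Big(\sum_i\mathbb E_\pi[u_iv_i]-\tfrac98tQ\Big).\tag{7}$$

It remains to compare $\mathbb E_\pi[u_iv_i]$ with $\bar a_i\bar b_i$. Consider any functions $f(\sigma)$ and $g(s)$. Given the joint past, the law of the remaining entries of $\sigma$ depends only on the past of $\sigma$, and likewise for $s$. The Doob martingales of $f$ and $g$ thus have increments $f_j(\sigma_j-u_j)$ and $g_j(s_j-v_j)$, with $f_j$ and $g_j$ determined by the past. The conditional covariance of these increments satisfies
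$$|f_jg_jc_j|\le\tfrac t2\big(f_j^2(1-u_j^2)+g_j^2(1-v_j^2)\big).$$
Increments at different steps are orthogonal, so summation gives
$$|\operatorname{Cov}_\pi(f,g)|\le\tfrac t2(\operatorname{Var}_\pi f+\operatorname{Var}_\pi g).$$
Apply this to $f=u_i$ and $g=v_i$, whose means are $\bar a_i$ and $\bar b_i$. We get $\sum_i\mathbb E_\pi[u_iv_i]\ge\bar a'\bar b-tQ/2$. Together with (6) and (7), this proves the lemma. $\square$

The next bound has the same order as the information bounds of Hadar et al. (2019) for communication protocols. We need it for arbitrary nonnegative factorizations.

**LEMMA 7.** *Suppose that $0\le F(\sigma,s)\le1$ and that $F$ is a sum of at most $R$ nonnegative rank-one matrices, where $R\ge3$. Then $\mathbb E[F\,\sigma's]\le3\sqrt{\ln R}$.*

PROOF. Assume $F\ne0$. Write $F=\sum_lq_la_l(\sigma)b_l(s)$ with $q_l>0$, $a_l,b_l\ge0$, and $\mathbb Ea_l=\mathbb Eb_l=1$. Put $q=\sum_lq_l\le1$ and $p_l=q_l/q$.

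Since $q_l(\max a_l)(\max b_l)\le1$, we have $\operatorname{Ent}a_l+\operatorname{Ent}b_l\le\ln(1/q_l)$. Also, $\sum_lp_l\ln(1/q_l)\le\ln R+\ln(1/q)$. Jensen's inequality and Lemma 6 now give
$$0\ge\ln\mathbb E_tF\ge\ln q+\tau\Big(\sum_lp_l\bar a_l'\bar b_l-4t\ln R-4t\ln(1/q)\Big).$$
Multiply by $q/\tau$ and use $\tau\ge t$ to obtain
$$\mathbb E[F\,\sigma's]=\sum_lq_l\bar a_l'\bar b_l\le(1/t+4t)\,q\ln(1/q)+4t\ln R.$$
Finally, $q\ln(1/q)<2/5$, and the choice $t=1/(4\sqrt{\ln R})$ gives the claim. $\square$

We now pass from matrices to extended uncertainty sets. Part (a) below uses the link between formulations and nonnegative factorizations found by Yannakakis (1991). Part (b) follows the trace-norm and polynomial method of Razborov (2003).

**LEMMA 8.** *Let $N\ge3$, and let $\Lambda\subseteq\mathbb R^{N+K}$ be convex. For each sign vector $s$, let $\lambda(s)\in\Lambda$. For each sign vector $\sigma$, let $y^\sigma$ be an affine function with $|y^\sigma|\le1$ on $\Lambda$. Put $Y(\sigma,s)=y^\sigma(\lambda(s))$.*

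*(a) If $\Lambda$ has size at most $m$, where $m\ge N$, then $\mathbb E[Y\,\sigma's]\le42\sqrt{\ln m}$.*

*(b) In all cases, $\mathbb E[Y\,\sigma's]\le3\ln(N+K+1)$.*

PROOF. (a) In (2), replace $C_l$ by the polytope $P_l=\operatorname{conv}\{A_l\lambda(s)\}_s\subseteq C_l$, and keep the equations. This defines a polyhedron inside $\Lambda$ that contains every $\lambda(s)$. The function $(1+y^\sigma)/2$ is nonnegative on it. By Farkas' lemma,
$$F:=\frac{1+Y}2=\sum_{l=1}^mT_l,\qquad T_l(\sigma,s)=g_{\sigma l}(A_l\lambda(s)),$$
where each $g_{\sigma l}$ is affine on $\mathbb R^3$ and nonnegative on $P_l$. Thus $0\le T_l\le1$ and $\operatorname{rank}T_l\le4$.

Let $\epsilon=1/(m\sqrt N)$. By volume comparison, some set of at most $(1+2/\epsilon)^4$ columns of $T_l$ comes within $\epsilon$ of every column in the maximum norm. Replace each column by a nearest selected column. The result is a sum of at most $(1+2/\epsilon)^4$ nonnegative rank-one matrices.

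Summing over $l$ gives a matrix $\tilde F$ with at most $m(1+2/\epsilon)^4\le m^{11}$ such terms. It satisfies $|F-\tilde F|\le1/\sqrt N$ and $0\le\tilde F\le2$. Apply Lemma 7 to $\tilde F/2$ and use $\mathbb E|\sigma's|\le\sqrt N$. This gives
$$\mathbb E[F\,\sigma's]\le6\sqrt{11\ln m}+1\le21\sqrt{\ln m}.$$
Since $\mathbb E[\sigma's]=0$, part (a) follows.

(b) The rank of $Y$ is at most $R=N+K+1$. For index sets $I$ and $I'$, let
$$\hat Y(I,I')=\mathbb E\Big[Y\prod_{i\in I}\sigma_i\prod_{i\in I'}s_i\Big].$$
This matrix has rank at most $R$ and, by Parseval's identity, Frobenius norm at most one. Its trace norm is at most $\sqrt R$, so $\sum_I|\hat Y(I,I)|\le\sqrt R$.

The polynomial $f(t)=\mathbb E_tY=\sum_I\hat Y(I,I)t^{|I|}$ is bounded by one in absolute value on $[-1,1]$. Its derivative at zero is $\mathbb E[Y\,\sigma's]$. Truncate $f$ at degree $D=\lfloor\frac12\log_2R\rfloor\ge1$. On $[-1/2,1/2]$, the error is at most $2^{-D-1}\sqrt R\le1$, so the truncation is bounded by two there. Bernstein's inequality bounds its derivative at zero by $4D\le3\ln R$. $\square$

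## 6. Lower Bounds

In this section, we complete the proof of Theorem 1. Our main instance asks the recourse for a Kashin representation (see Lyubarskii and Vershynin 2010) of $z$ after the first stage has changed the signs of its entries. One extended set must then serve all sign patterns.

Suppose that $\Gamma\subseteq\beta B_2+\gamma B_1$ with $\beta>0$ and $\gamma\ge0$. Take either list from Lemma 4. With first-stage decision $x\in\mathbb R^N$ and recourse $(y,r)\in\mathbb R^J\times\mathbb R^N$, consider
$$x\circ z=\frac{\beta}{\kappa J}\sum_{j=1}^Jy_jh^j+r,\qquad\|y\|_\infty\le1,\qquad\|r\|_1\le\gamma.\tag{8}$$
The last constraint becomes linear with $N$ more recourse variables. Thus (8) is a homogeneous instance with $O(N+J)$ variables and constraints.

**THEOREM 9.** *Let $N\ge3$, and let $\Gamma$ be any nonempty compact convex subset of $\beta B_2+\gamma B_1$. If $\Lambda$ attains $\rho$ on (8), then*
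$$\rho\ge\frac{\mathbb E\,\psi_\Gamma(s)}{\beta G/\kappa+\gamma}$$
*with $G=3\ln(N+K+1)$. If $\Lambda$ has size at most $m$, where $m\ge N$, the bound also holds with $G=42\sqrt{\ln m}$.*

PROOF. The left side of (5) is the support function of $\{J^{-1}\sum_jy_jh^j:\|y\|_\infty\le1\}$. This set therefore contains $\kappa B_2$. Since $B_1$ and $B_2$ are invariant under sign changes, every sign vector $\sigma$ belongs to $X_0(\Gamma)$.

It follows that $\sigma/\rho\in X_{\rm EAARC}(\Lambda)$. Let $(y^\sigma,r^\sigma)$ be a feasible affine rule for this point. For each $s$, choose $z(s)\in\Gamma$ with $s'z(s)=\psi_\Gamma(s)$, and choose $\lambda(s)\in\Lambda$ projecting to $z(s)$. Evaluate (8) at $x=\sigma/\rho$ and $\lambda(s)$, and take the inner product with $\sigma\circ s$. We obtain
$$\frac{\psi_\Gamma(s)}\rho\le\frac\beta{\kappa J}\sum_jy_j^\sigma(\lambda(s))\,(h^j\circ\sigma)'s+\gamma.$$
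For fixed $j$, the map $\sigma\mapsto h^j\circ\sigma$ permutes the sign vectors, and $|y_j^\sigma|\le1$ on $\Lambda$. By Lemma 8, each summand has expectation at most $G$. $\square$

PROOF OF THEOREM 1(b) AND (c). Take $J=O(N)$ and $\kappa=1/16$. Put $G=42\sqrt{\ln m}$ for (b), and $G=6\ln m\ge3\ln(N+m+1)$ for (c). By (3), $\psi_\Gamma(s)\ge N$ for all $s$.

In case (ii), take $\beta=\sqrt N$ and $\gamma=0$. The instance does not depend on $m$, and Theorem 9 gives $\rho\ge\sqrt N/(16G)$.

In case (i), put $\theta=(N/G^2)^{1/p}$, and let $z\in N^{1/p}B_p$. The entries of $z$ of magnitude at most $\theta$ have squares summing to at most $\theta^{2-p}N=\theta^2G^2$. The other entries have magnitudes summing to at most $\theta^{1-p}N=\theta G^2$. We may thus take $\beta=\theta G$ and $\gamma=\theta G^2$, which gives
$$\rho\ge\frac N{17\theta G^2}=\frac1{17}\Big(\frac N{G^2}\Big)^{1-1/p}.\qquad\square$$

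This proof used only $m\ge N$ and no upper bound on $m$. For part (d), we prove a converse to Lemma 3 that holds for every convex body. The use of a centroid and an $\epsilon$-net is borrowed from Naszódi (2019).

**THEOREM 10.** *Let $\Gamma$ be compact and convex, with $0$ in its interior. Take Example 1 with $\Gamma\subseteq\operatorname{conv}V\subseteq2\Gamma$, and suppose that $\Lambda\subseteq\mathbb R^{N+K}$ attains $\rho$ on it. Put $T=4\rho(N+K+1)$. Then some set $S$ of $O(NT\ln T)$ points satisfies $\Gamma\subseteq\operatorname{conv}S\subseteq4\rho\Gamma$.*

PROOF. Let $y(\cdot)$ be a feasible affine rule for $x=1/\rho$. The closure $P$ of $y(\Lambda)$ is a compact convex set of probability vectors on $V$. Its dimension $d$ satisfies $1\le d\le N+K$. Let $\mu$ be its centroid. The Minkowski–Radon inequality states that $\mu-(y-\mu)/d\in P$ for all $y\in P$. Hence $y\le(d+1)\mu$ entrywise.

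Fix $w\ne0$, and let
$$V_w=\{v\in V:\ v'w\ge\psi_\Gamma(w)/(2\rho)\}.$$
At a point of $\Lambda$ above a maximizer of $w'z$ over $\Gamma$, we have $\sum_vy_vv'w=\psi_\Gamma(w)/\rho$. Since $v'w\le2\psi_\Gamma(w)$ on $V$, this $y$ gives $V_w$ mass at least $1/(4\rho)$. Therefore $\mu(V_w)\ge1/T$.

By the $\epsilon$-net theorem of Haussler and Welzl (1987), some $S_0\subseteq V$ with $O(NT\ln T)$ points meets every halfspace of $\mu$-measure at least $1/T$. Thus $\psi_{S_0}\ge\psi_\Gamma/(2\rho)$, and we take $S=2\rho S_0$. $\square$

PROOF OF THEOREM 1(d). Suppose that $K\le m$ and that $\Lambda$ attains $\rho$ on the instance of Theorem 10. We may assume $\rho\le N$. By Theorem 10 and Lemma 3, an extended set of size $m^{O(1)}$ attains $4\rho$ on every instance. The proof of part (b), applied at this size, gives $\rho=\Omega((N/\ln m)^\alpha)$. $\square$

Theorem 9 applies beyond absolute norms. Combined with a recent upper bound, it settles the case of zonotopes, which arise in factor models.

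**COROLLARY 11.** *For $N$ above an absolute constant, the conclusions of Theorem 1 hold with $\alpha=1/2$ for every full-dimensional zonotope $\Gamma$ centered at $0$.*

PROOF. By the theorem of Lewis (1978), after a linear change of coordinates, $\psi_\Gamma(w)=\sum_jc_j|w'u^j|$ with $c_j>0$, unit vectors $u^j$, and $\sum_jc_ju^j(u^j)'=I$. Then $\sum_jc_j=N$. The Cauchy–Schwarz inequality gives $\Gamma\subseteq\sqrt NB_2$, and (4) gives $\mathbb E\psi_\Gamma(s)\ge N/\sqrt3$. Parts (b)–(d) follow as in case (ii).

Eisenbrand et al. (2026, Corollary 2.6) construct a random point $Z\in\Gamma$ such that
$$\Pr\big(w'Z\ge C_1t\,\psi_\Gamma(w)/\sqrt N\big)\ge C_2\exp(-C_3t^2)$$
for all $w$ and all $0\le t\le\sqrt N$, with positive absolute constants $C_1,C_2,C_3$. Let $t^2$ be a sufficiently small constant multiple of $\ln m$. The $\epsilon$-net theorem gives at most $m$ points of $\Gamma$ that meet all these halfspaces. Dilating them by $\sqrt N/(C_1t)$ and applying Lemma 3 proves (a). $\square$

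We end with an example in which the two bounds of Theorem 9 reflect a real difference between size and number of variables.

**EXAMPLE 2.** In case (ii), take (8) with $\beta=\sqrt N$, $\gamma=0$, and the four-wise independent list, so that $J=O(N^2)$. For odd $D\le N^{1/4}$, put $L=\sqrt N/D$ and
$$\phi(\xi)=L\sin\big(D\arcsin(\xi/\sqrt N)\big).$$
This is a scaled Chebyshev polynomial of degree $D$. On $[-\sqrt N,\sqrt N]$, it satisfies $|\phi|\le L$ and $|\phi(\xi)-\xi|\le2\xi^2/L$. The second bound is immediate for $|\xi|\ge L$. Otherwise, it follows from $|\arcsin t-t|\le t^2$ and $|\sin t-t|\le|t|^3/6$.

For $x\in X_0(\Gamma)$ and $z\in\Gamma$, let $\zeta=(\kappa/\beta)\,x\circ z$ and $\xi_j=\zeta'h^j$. Feasibility and $J^{-1}\sum_jh^j(h^j)'=I$ give $\|\zeta\|_2\le1$. Put
$$\eta=\frac1J\sum_j(\xi_j-\phi(\xi_j))h^j,\qquad y_j=\phi(\xi_j)+\eta'h^j.$$
Then $J^{-1}\sum_jy_jh^j=\zeta$. Since $J^{-1}\sum_j\xi_j^4\le3$, we have $\|\eta\|_2\le2\sqrt3/L$. Hence $|y_j|\le L+2\sqrt{3N}/L\le5L$.

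Thus $y/(5L)$ is a feasible recourse for $x/(5L)$, and it is a polynomial of degree at most $D$ in $z$. Let $\Lambda$ be the convex hull of the vectors of monomials of degrees $1$ through $D$ over $\Gamma$. It has $K\le(N+1)^D$ and attains the factor $5\sqrt N/D$. This matches the first bound of Theorem 9 within $O(\ln N)$. For $D$ of order $N^{1/4}$, it uses $\exp(O(N^{1/4}\ln N))$ variables, whereas every conic quadratic set with the same factor has size $\exp(\Omega(\sqrt N))$.

## 7. Conclusion

In this paper, we determined the best factor of a linear or conic quadratic EAARC of size $m$, for $N^6\le m\le2^N$, over $\ell_p$ balls, 2-convex norm balls, and centered zonotopes. The answer to the question of Chen and Zhang is negative, even for instances of linear size. Over the cube, a constant factor requires $\exp(\Omega(\sqrt N))$ auxiliary variables for any convex extended set, and size $\exp(\Omega(N))$ for a conic quadratic one. Within the latter class, their vertex construction is optimal up to the constant in the exponent.

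One gap remains. For arbitrary convex extended sets, our sharp lower bound uses an instance of unrestricted size, and Example 2 shows that Theorem 9 cannot be strengthened to give it. Is there an instance of polynomial size over the cube on which every extended set with $K\ge N$ auxiliary variables has factor $\Omega(\sqrt{N/\ln K})$?
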